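# DISCONTINUITIES OF CONE-CONTINUOUS MAPPINGS INTO SEPARABLE FRÉCHET SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mapping that is both $C$-continuous and $(-C)$-continuous need not be continuous. We study how discontinuous it can be when its values lie in a separable Fréchet space $Z$ ordered by a closed solid pointed convex cone $C$. For a fixed cone, the possible discontinuity sets in $[0,1]$ are the empty set alone, or exactly the meager $F_\sigma$ sets, or all $F_\sigma$ sets. The last case occurs for some cone if and only if $Z$ is not a quasi-reflexive Banach space. In that case, as the cone varies, the compositions of such mappings with continuous linear functionals are exactly the Borel functions. In an infinite-dimensional reflexive Banach space they are exactly the piecewise continuous functions. The mappings that realize these sets and functions can be chosen $C$-convex and strictly increasing.

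*Mathematics Subject Classification*: 46A40, 46A04, 46B10, 26A21, 90C31.

*Key words and phrases*: Cone continuity, Cone convexity, Quasi-reflexive space, Borel function, Vector equilibrium problem.

## 1. Introduction

Let $Z$ be a real topological vector space with dual $Z^*$, and let $I=[0,1]$. By an *ordering cone* we mean a closed convex cone $C\subset Z$ with $\operatorname{int}C\ne\emptyset$ and $C\cap(-C)=\{0\}$. A mapping $f$ from a topological space $T$ to $Z$ is *$C$-continuous* if, for all $t\in T$ and $c\in\operatorname{int}C$,

$$f(s)\in f(t)-c+\operatorname{int}C\quad\text{for all } s \text{ near } t.$$

We call $f$ *$\pm C$-continuous* if it is both $C$-continuous and $(-C)$-continuous. The set of discontinuity points of $f$ is denoted by $D(f)$. The functions $\ell\circ f$, $\ell\in Z^*$, are the *components* of $f$.

Kimura and Yao [9] studied the parametric vector equilibrium problem

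$$\text{(PVEP)}\qquad \text{find } x\in A(\lambda) \text{ with } f(p,x,y)\notin-\operatorname{int}C \text{ for every } y\in A(\lambda).$$

They proved that its solution mapping is continuous under $\pm C$-continuity of $f$, together with generalized convexity of $f$ and conditions on $A$ [9, Theorems 6.1 and 6.3]. To show that this asks less than continuity of $f$, they examined an $\ell^\infty$-valued mapping at one point [9, Remark 7 and Example 4]. This raises the following question.

*How discontinuous can a $\pm C$-continuous mapping be, and does convexity limit its discontinuities?*

For normal cones, $\pm C$-continuity is continuity; compare [10, Chapter 1]. Carioli and Veselý [2] showed that every closed non-normal cone in a Banach space admits a discontinuous convex curve.

Through Proposition 2.1 below, the question is also related to inverses of injective operators on separable Banach spaces. Such an inverse is of the first Baire class exactly when the adjoint has norming range [15]. Total non-norming subspaces exist exactly in the duals of spaces that are not quasi-reflexive [6], and on such spaces there are inverses of arbitrarily high Borel class; see [11]. Saint Raymond [13] determined the Baire class of Borel linear forms on images of separable Fréchet spaces. Thus the role of quasi-reflexivity among Banach spaces is known for inverse operators, and our Theorems 3.1 and 5.3(i) are translations of known facts. What we add is the exact determination of the sets and functions that occur, their realization by convex curves, and the treatment of all non-normable separable Fréchet spaces that have an ordering cone.

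Our purpose is to prove the following results. Let $Z$ be an infinite-dimensional separable Fréchet space that has an ordering cone. Let $\mathcal H(Z)$ be the set of components of all mappings $I\to Z$ that are $\pm C$-continuous for some ordering cone $C$.

1. If $Z$ is a reflexive Banach space, then $\mathcal H(Z)$ is the set of piecewise continuous functions.
2. If $Z$ is a non-reflexive quasi-reflexive Banach space, then $\mathcal H(Z)$ is strictly larger, but lies in the first Baire class. Every function of that class occurs for some quasi-reflexive $Z$.
3. In all other cases, for instance for $c_0$, $\ell^1$ and $C^\infty[0,1]$, $\mathcal H(Z)$ is the set of **all Borel functions**. Each of them is a component of a curve that is convex and strictly increasing for a suitable ordering cone.

Section 2 contains preliminaries. In Section 3 we find all discontinuity sets for a given cone. Section 4 provides the tool for Section 5, where statements 1–3 are proved. In Section 6 we characterize the spaces in which generic continuity holds for every cone, and in Section 7 we return to PVEP.

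## 2. Preliminaries

Unless stated otherwise, $Z\neq\{0\}$ is a real separable Fréchet space that has an ordering cone. We call $Z$ a Banach space if it is normable. A Banach space is *quasi-reflexive* if $\dim Z^{**}/Z<\infty$. This property passes to closed subspaces and to duals [3].

**Definition 2.1.** A mapping $F:I\to Z$ is an *admissible curve* for an ordering cone $C$ if

(i) $F$ is $\pm C$-continuous;

(ii) $F$ is $C$-convex, that is, $\mu F(s)+(1-\mu)F(t)-F(\mu s+(1-\mu)t)\in C$ for $s,t,\mu\in I$;

(iii) $F(t)-F(s)\in\operatorname{int}C$ whenever $s<t$.

Given an ordering cone $C$, fix $e\in\operatorname{int}C$ and put

$$\Xi=\{\xi\in Z^*:\xi\ge0\text{ on }C,\ \xi(e)=1\},\qquad \nu_C(z)=\sup_{\xi\in\Xi}|\xi(z)|.$$

By separation, $z\in C$ if and only if $\inf_\Xi\xi(z)\ge0$, and $z\in\operatorname{int}C$ if and only if $\inf_\Xi\xi(z)>0$. Hence $\nu_C$ is a continuous norm with unit ball $(C-e)\cap(e-C)$. Another choice of $e$ gives an equivalent norm. The next two propositions are standard.

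**Proposition 2.1.** *A mapping is $\pm C$-continuous if and only if it is continuous for $\nu_C$.*

*Proof.* By the description of $\operatorname{int}C$, $C$-continuity at $t$ says that for each $\delta>0$ we have $\inf_\Xi\xi(f(s)-f(t))\ge-\delta$ for $s$ near $t$. Similarly, $(-C)$-continuity says that $\sup_\Xi\xi(f(s)-f(t))\le\delta$ for $s$ near $t$. ∎

**Proposition 2.2.** *Let $\nu$ be a continuous norm on $Z$ and let $e\ne0$. There is an ordering cone $C$ with $e\in\operatorname{int}C$ such that $\nu_C$ is equivalent to $\nu$.*

*Proof.* Assume $\nu(e)=1$, choose $\phi\in Z^*$ with $\phi(e)=2$ and $|\phi|\le2\nu$, and let $C=\{z:\nu(z)\le\phi(z)\}$. This cone is closed, convex and pointed. If $\nu(z)\le1/3$, then $e\pm z\in C$. If $e\pm z\in C$, then $2\nu(z)\le\nu(e+z)+\nu(e-z)\le4$. ∎

**Remark 1.** The cones in [9] need not be closed, but $C$-continuity depends only on $\operatorname{cl}C$. If $\operatorname{cl}C$ contains a line, then every mapping into that line is $\pm C$-continuous. So only closed pointed cones are of interest here.

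Since $Z$ has a continuous norm, its topology is given by norms $q_1,q_2,\dots$ with $2q_k\le q_{k+1}$. Any continuous norm may be taken as $q_1$. The balls $B_k=\{q_k\le1\}$ form a base of neighborhoods of $0$, and

$$q_m\le2^{m-k}\quad\text{on } B_k\qquad(k\ge m).\tag{1}$$

**Definition 2.2.** An ordering cone $C$ is *normal* if $\nu_C$ generates the topology of $Z$. It is *tame* if the $\nu_C$-closures in $Z$ of the neighborhoods of $0$ form a base of neighborhoods of $0$. A cone that is not tame is *wild*.

For solid cones this is the usual notion of normality. In a Banach space, the bipolar theorem shows that $C$ is tame exactly when the span of $\Xi$ is a norming subspace of $Z^*$.

**Example 1.** The cone of nonnegative functions in $C^1[0,1]$ is tame but not normal. Indeed, $\nu_C$ is the supremum norm, and a bound on the derivative survives uniform limits.

Write $\|\varphi\|_{C^2}=\max_{0\le i\le2}\|\varphi^{(i)}\|_\infty$, with the value $\infty$ if $\varphi\notin C^2(I)$. For a continuous norm $\nu$ and $g:I\to Z$, put

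$$[g]_\nu=\sup\{\|\xi\circ g\|_{C^2}:\xi\in Z^*,\ |\xi|\le\nu\}.$$

We have $[\varphi z]_\nu=\|\varphi\|_{C^2}\,\nu(z)$ for $\varphi\in C^2(I)$. We also have $[\sum g_i]_\nu\le\sum[g_i]_\nu$ for pointwise convergent series.

**Lemma 2.1.** *Let $g:I\to Z$.*

(i) *If $[g]_{\nu_C}<M<\infty$, then $F(t)=g(t)+M(t+t^2)e$ is admissible for $C$.*

(ii) *Suppose that $\dim Z\ge2$, $\ell\in Z^*$, and $[g]_\nu<\infty$ for some continuous norm $\nu$. Then $\ell\circ g=\ell\circ F$, where $F$ is admissible for an ordering cone whose interior meets $\ker\ell$.*

*Proof.* For $\xi\in\Xi$ we have $M-[g]_{\nu_C}\le(\xi\circ F)'\le4M$ and $(\xi\circ F)''\ge0$. This gives (i). For (ii), apply Proposition 2.2 with $0\ne e\in\ker\ell$, and then (i). ∎

**Lemma 2.2.** *Let $q$ be a continuous norm and $(b_s)$ a countable family in $Z$. Suppose that the $q$-continuous linear functionals that vanish at all but finitely many $b_s$ separate the points of $Z$. Then for any numbers $\epsilon_s>0$ there is a continuous norm $\nu$ with $\nu(b_s)\le\epsilon_s$ for all $s$.*

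*Proof.* Put $\nu(z)=\sup\{|\eta(z)|:\eta\in Z^*,\ |\eta|\le q,\ |\eta(b_s)|\le\epsilon_s\text{ for all }s\}$. Each functional in the hypothesis has a positive multiple that is allowed in this supremum, so $\nu$ is a norm. ∎

## 3. Discontinuity Sets for a Given Cone

The set $D(f)$ is always an $F_\sigma$ set, because $Z$ is metrizable. For tame cones there is one further restriction.

**Theorem 3.1.** *Let $Z$ be a separable Fréchet space with a tame ordering cone $C$. Let $T$ be a topological space and let $f:T\to Z$ be $\pm C$-continuous. Then $D(f)$ is meager, and preimages of open sets under $f$ are $F_\sigma$ sets.*

*Proof.* Let $V_k$ be the $\nu_C$-closure of $B_k$, and let $(z_i)$ be dense in $Z$. The sets $T_{ik}=f^{-1}(z_i+V_k)$ are closed by Proposition 2.1, and for each $k$ they cover $T$. Suppose that $t$ lies outside the meager set $\bigcup_{i,k}\partial T_{ik}$. Then for each $k$ we have $f(s)-f(t)\in V_k-V_k$ for $s$ near $t$. So $f$ is continuous at $t$. Finally, every open subset of $Z$ is a union of sets $z_i+V_k$. ∎

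**Theorem 3.2.** *Let $Z$ be a separable Fréchet space with an ordering cone $C$, and let $D\subset I$ be an $F_\sigma$ set. Assume one of the following conditions:*

(i) *$C$ is not normal and $D$ is meager;*

(ii) *$C$ is wild.*

*Then there is an admissible curve $F$ for $C$ with $D(F)=D$.*

*Proof.* Write $\nu=\nu_C$ and choose $q_1\ge\nu$ as follows. In case (i), $q_1$ is not dominated by a multiple of $\nu$. In case (ii), $B_1$ contains the $\nu$-closure of no neighborhood of $0$.

The case $D=\emptyset$ is trivial. Otherwise write $D=\bigcup_{k\ge1}D_k$ with nonempty closed sets $D_k$, which are nowhere dense in case (i). We shall construct $g_k:I\to Z$ such that

- $[g_k]_\nu\le1$ and $q_k(g_k(t))\le2$ for all $t$;
- $g_k$ is continuous at each point outside $D_k$;
- the $q_k$-oscillation of $g_k$ at each point of $D_k$ is at least $1/2$.

Then $g=\sum10^{-k}g_k$ converges uniformly in every $q_m$, so it is continuous outside $D$. If $t\in D$ and $k$ is the least index with $t\in D_k$, then the $q_k$-oscillation of $g$ at $t$ is at least $10^{-k}(1/2-4/9)>0$. Thus $D(g)=D$, and Lemma 2.1(i) gives $F$.

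*Case (i).* Choose distinct points $s_i\in I\setminus D_k$ whose set of accumulation points is $D_k$. Choose smooth $\chi_i:I\to[0,1]$ with $\chi_i(s_i)=1$, whose supports are pairwise disjoint, miss $D_k$, and have diameters tending to $0$. Take $u_i\in Z$ with $q_k(u_i)=1$ and $\nu(u_i)\|\chi_i\|_{C^2}\le2^{-i}$. The sum $g_k=\sum\chi_iu_i$ is locally finite outside $D_k$, vanishes on $D_k$, and equals $u_i$ at $s_i$. So it has the required properties.

*Case (ii).* Let $r_1,r_2,\dots$ be a finite or infinite sequence of distinct points dense in $D_k$, and put $U_i=B_{k+i+2}$. The $\nu$-closure of $U_i$ is balanced and not contained in $B_k$. Hence it contains a point $y_i$ with $q_k(y_i)=1$, and $\nu(y_i)\le2^{-i-2}$ by (1).

Let $(\chi_{ij})_{j\ge1}$ be a locally finite smooth partition of unity on $I\setminus\{r_i\}$ with compact supports. Choose $x_{ij}\in U_i$ with $\nu(x_{ij}-y_i)\|\chi_{ij}\|_{C^2}\le2^{-i-j-1}$, and put

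$$\gamma_i(t)=y_i+\sum_j\chi_{ij}(t)(x_{ij}-y_i).$$

Then $[\gamma_i]_\nu\le2^{-i}$ and $\gamma_i(r_i)=y_i$. On $I\setminus\{r_i\}$ the mapping $\gamma_i$ is continuous with values in $U_i$.

By (1), $g_k=\sum\gamma_i$ converges everywhere, and uniformly outside $D_k$. Moreover, $3/4\le q_k(g_k)\le5/4$ at the points $r_i$, while $q_k(g_k)\le1/4$ at all other points. Every neighborhood of a point of $D_k$ contains points of both kinds. ∎

**Corollary 3.1.** *Let $C$ be an ordering cone in a separable Fréchet space $Z$. The family of discontinuity sets of $\pm C$-continuous mappings $I\to Z$ consists of*

(i) *the empty set alone, if $C$ is normal;*

(ii) *all meager $F_\sigma$ sets, if $C$ is tame but not normal;*

(iii) *all $F_\sigma$ sets, if $C$ is wild.*

*The family is the same for admissible curves.*

**Remark 2.** One-sided continuity does not suffice in Theorem 3.1. Let $C$ be non-normal. Take $v_i$ with $\nu_C(v_i)\to0$ and $q_m(v_i)=1$ for a fixed $m$, and put $u_i=v_i+\nu_C(v_i)e\in C$. The mapping equal to $-u_i$ at the $i$-th rational of $I$ and to $0$ elsewhere is $C$-continuous and nowhere continuous.

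**Example 2.** Separability cannot be omitted either. For the cone $C=\{z\in\ell^\infty:z_1\ge z_i/i\text{ for }i\ge2\}$ of [9, Example 4], we may take $\nu_C(z)=\sup_{i\ge2}|z_1-z_i/i|$. All coordinates are $\nu_C$-continuous, so $C$ is tame. But $t\mapsto(0,\sin2t,\sin3t,\dots)$ is Lipschitz for $\nu_C$ and nowhere continuous in $\ell^\infty$.

## 4. Triangular Systems in Fréchet Spaces

In this section we construct infinitely many independent triangular systems of the kind introduced by James [7]. For Banach spaces, closely related systems were obtained by Davis and Johnson [5]. The argument with surjective linking maps in Lemma 4.1 is in the spirit of Bellenot and Dubinsky [1].

Let $E_n$ be the normed space $(Z,q_n)$. For $k\ge n$, let $W^n_k$ be the weak* closure of $B_k$ in $E_n^{**}$. It is weak* compact and absolutely convex, so its span $L^n_k$ is a Banach space with unit ball $W^n_k$. Since $W^n_{k+1}\subset\frac12W^n_k$, the set

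$$Z_n=\bigcap_{k\ge n}(Z+W^n_k)$$

is a linear space, and $Z\subset Z_n\subset L^n_{k+1}\subset L^n_k$.

**Lemma 4.1.** *Suppose that for each $n$ there is $k\ge n$ with $\dim L^n_k/Z_n<\infty$. Then $Z$ is a quasi-reflexive Banach space.*

*Proof.* For fixed $n$, the spaces $L^n_k$ are equal to one space $L^n$ for all large $k$. Their norms are then equivalent, by the open mapping theorem. Hence $Z_n$ is the closure of $Z$ in the Banach space $L^n$, and it has finite codimension there.

Let $\pi_n:E_{n+1}^{**}\to E_n^{**}$ be the second adjoint of the identity. By compactness it maps $W^{n+1}_k$ onto $W^n_k$, so it maps $L^{n+1}$ boundedly onto $L^n$. Thus $\pi_n(Z_{n+1})$ is a subspace of finite codimension in $Z_n$. It is closed, being a finite-codimensional range of a bounded operator between Banach spaces. As it contains $Z$, we get $\pi_n(Z_{n+1})=Z_n$.

Let $v_1\in Z_1$. Choose $v_{n+1}\in Z_{n+1}$ with $\pi_nv_{n+1}=v_n$, and $z_n\in Z$ with $v_n-z_n\in W^n_n$. Then $v_i-z_n\in W^i_n$ for $i\le n$, so its norm in $E_i^{**}$ is at most $2^{i-n}$. Hence $(z_n)$ is Cauchy in every $q_i$, and its limit in $Z$ equals $v_1$.

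So the continuous inclusion $Z\to Z_1$ is onto, and $Z$ is a Banach space by the open mapping theorem. For large $n$ we now have $L^n=Z^{**}$ and $Z_n=Z$. Therefore $\dim Z^{**}/Z<\infty$. ∎

**Proposition 4.1.** *Let $Z$ be a separable Fréchet space with a continuous norm. Suppose that $Z$ is not a quasi-reflexive Banach space. After deleting finitely many $q_k$ and renumbering, there are vectors $x_{k,j}\in B_k$ and $q_1$-continuous linear functionals $\xi_{k,j}$, $k,j\ge1$, such that*

(a) *$\xi_{k,j}(x_{k',j'})$ is $1$ if $k=k'$ and $j\le j'$, and is $0$ otherwise;*

(b) *$\lim_{j\to\infty}\xi_{k,j}(z)=0$ for every $k$ and every $z\in Z$;*

(c) *if $z\in Z$ lies in the $q_1$-closed span of the $x_{k,j}$ and all $\xi_{k,j}(z)$ vanish, then $z=0$.*

*Proof.* By Lemma 4.1 we may assume that $\dim L^1_k/Z_1=\infty$ for every $k$. Write $E,W_k,L_k$ for $E_1,W^1_k,L^1_k$. Let $\mathcal A$ be the vector space of linear functionals on $E^{**}$, not necessarily continuous, that vanish on $Z$ and are bounded on some $W_m$. We use three observations.

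(A) *If $w\in E^{**}\setminus Z_1$, then $\Phi(w)=1$ for some $\Phi\in\mathcal A$.* Take $m$ with $w\notin Z+W_m$. If $w\notin L_m$, choose $\Phi$ vanishing on $L_m$. Otherwise apply the Hahn–Banach theorem in $L_m$ and extend linearly.

(B) *Let $\Phi\in\mathcal A$ satisfy $|\Phi|\le1/2$ on $W_m$, and let $H\subset E^{**}$ be a finite-dimensional subspace with $\Phi|_H\ne0$. Then some $\xi\in E^*$ agrees with $\Phi$ on $H$ and satisfies $|\xi|\le q_m$ on $Z$.* Strictly separate $W_m$ from the affine set $\{v\in H:\Phi(v)=1\}$ in the weak* topology. The separating functional is constant on this affine set, and we normalize the constant to $1$.

(C) *If $w\in\frac12W_k$ and $G\subset E^*$ is finite, then some $x\in B_k$ agrees with $w$ on $G$.* The image of $B_k$ in $\mathbb R^G$ is convex and symmetric, so it contains one half of its closure.

Let $(z_n)$ be dense in $Z$, and let $(\eta_n)\subset E^*$ separate the points of $Z$. Enumerate the pairs $(k,j)$, $k\ge1$, $j\ge0$, so that $(k,j)$ precedes $(k,j+1)$. At the $n$-th step, let $G$ consist of $\eta_1,\dots,\eta_n$ and all functionals $\xi_{k',j'}$ already chosen.

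*Suppose that the $n$-th pair is $(k,0)$.* Since $\dim L_k/Z_1=\infty$, there is $w_k\in\frac12W_k\setminus Z_1$ that is annihilated by $G$ and by all $\Phi_i$ already chosen. By (A), take $\Phi\in\mathcal A$ with $\Phi(w_k)=1$. Put $\Phi_k=\Phi-\sum_i\Phi(w_i)\Phi_i$, where the sum runs over the earlier indices. This maintains the relations $\Phi_i(w_{i'})=\delta_{ii'}$. Fix $m_k$ with $|\Phi_k|\le1/2$ on $W_{m_k}$.

*Suppose that the $n$-th pair is $(k,j)$ with $j\ge1$.* Let $H$ be spanned by $z_1,\dots,z_n$ and all vectors $w_i$, $x_{k',j'}$ already chosen. By (B), choose $\xi_{k,j}\in E^*$ that agrees with $\Phi_k$ on $H$ and satisfies $|\xi_{k,j}|\le q_{m_k}$. By (C), choose $x_{k,j}\in B_k$ that agrees with $w_k$ on $G\cup\{\xi_{k,j}\}$.

We have $\xi_{k,j}(w_{k'})=\delta_{kk'}$, whichever of the two was chosen first. If $(k',j')$ precedes $(k,j)$, then $\xi_{k,j}(x_{k',j'})=\Phi_k(x_{k',j'})=0$. Otherwise $\xi_{k,j}(x_{k',j'})=\xi_{k,j}(w_{k'})$. This proves (a).

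For fixed $k$, the sequence $(\xi_{k,j})_j$ is equicontinuous on $Z$ and eventually vanishes at each $z_n$. This proves (b).

For fixed $n$, the matrix $(\eta_n(x_{k,j}))_{k,j}$ has finitely many nonzero rows, and each row is eventually constant. By (a), $\eta_n$ agrees on the $x_{k,j}$ with a finite linear combination of the $\xi_{k,j}$. The agreement extends to the $q_1$-closed span, and (c) follows. ∎

## 5. Components of Cone-Continuous Mappings

We first represent Borel functions by trees. A *tree* will be a nonempty set of finite sequences of positive integers that is closed under initial segments and has no infinite branch. We also require that each node $s$ is either a *leaf*, with no successors, or an *inner node*, with all successors $sj$, $j\ge1$. We write $r\succeq s$ if $r$ equals or extends $s$.

A function $h:I\to\mathbb R$ is *representable* if there are a tree and bounded functions $h_s$, indexed by its nodes, such that

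- $h_\emptyset=h$, and $h_s\in C^2(I)$ for each leaf $s$;
- for each inner node, $h_s=\sum_jh_{sj}$, with only finitely many nonzero terms at each point, and $M_s:=\sup_t\sum_j|h_{sj}(t)|<\infty$.

**Lemma 5.1.** *Every Borel function on $I$ with finitely many values is representable.*

*Proof.* Attaching trees to a new root shows that representable functions are closed under sums of the kind allowed at an inner node. They are also closed under scalar multiples, so they form a vector space. Hence the sets with representable indicator are closed under complements and countable disjoint unions. They include the open sets, by smooth partitions of unity. By Dynkin's theorem they include all Borel sets. ∎

The following theorem is our main result.

**Theorem 5.1.** *Let $Z$ be a separable Fréchet space that has an ordering cone and is not a quasi-reflexive Banach space. For $h:I\to\mathbb R$ the following conditions are equivalent:*

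(i) *$h\in\mathcal H(Z)$;*

(ii) *$h$ is a Borel function;*

(iii) *$h=\ell\circ F$, where $0\ne\ell\in Z^*$ and $F$ is admissible for an ordering cone whose interior meets $\ker\ell$.*

*Proof.* Clearly (iii) implies (i). For any ordering cone, the inclusion of $Z$ in the completion of $(Z,\nu_C)$ is a continuous injection of Polish spaces. By the Lusin–Souslin theorem [8, Theorem 15.1], it maps Borel sets to Borel sets. So every $\nu_C$-continuous mapping $I\to Z$ is Borel, and (i) implies (ii).

Assume (ii), and take the system of Proposition 4.1.

*Step 1: the tree.* Choose $\delta_j\downarrow0$ with $\delta_{j-1}q_j(x_{1,j})\le2^{-j}$ for $j\ge2$. Choose Borel functions $\sigma_j$ with finitely many values such that $|\sigma_j-h|\le\delta_j$ on $\{|h|\le j\}$. Put $\sigma_0=0$ and $h_j=\sigma_j-\sigma_{j-1}$. Then $h=\sum h_j$. For each $t$ we have $|h_j(t)|\le2\delta_{j-1}$ for large $j$, so $\sum_jh_j(t)x_{1,j}$ converges in $Z$.

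By Lemma 5.1, each $h_j$ has a representing tree. Attach these trees to a new root $\emptyset$. Put $k(\emptyset)=1$, and assign distinct integers $k(s)\ge2$ to the other inner nodes so that $\sum_{s\neq\emptyset} M_s2^{-k(s)}<\infty$. Define

$$g(t)=\sum_{s\text{ inner}}\ \sum_{j\ge1}h_{sj}(t)\,x_{k(s),j}.\tag{2}$$

For $s\ne\emptyset$ the inner sum is finite and lies in $M_sB_{k(s)}$. By (1), the outer sum converges absolutely in every $q_m$. With $\ell=\xi_{1,1}$, property (a) gives $\ell\circ g=\sum h_j=h$.

*Step 2: a separating family.* Put $b_\emptyset=0$ and $b_{sj}=b_s+x_{k(s),j}$. We claim that $(b_s)$ satisfies the hypothesis of Lemma 2.2 with $q=q_1$.

Let $z$ be annihilated by every $q_1$-continuous functional that vanishes at all but finitely many $b_s$. By the Hahn–Banach theorem, $z$ lies in the $q_1$-closed span of the $x_{k,j}$. If $k$ is not of the form $k(s)$, then $\xi_{k,j}$ vanishes at every $b_s$, so $\xi_{k,j}(z)=0$.

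For an inner node $s$, property (a) shows that $\xi_{k(s),j}(b_r)$ is $1$ if $r\succeq si$ for some $i\ge j$, and is $0$ otherwise. Consequently the functional

$$\zeta_{sj}=\begin{cases}\xi_{k(s),j}-\xi_{k(s),j+1}&\text{if } sj\text{ is a leaf},\\ \xi_{k(s),j}-\xi_{k(s),j+1}-\xi_{k(sj),1}&\text{if } sj\text{ is inner}\end{cases}$$

vanishes at every $b_r$ except $b_{sj}$. Hence $\zeta_{sj}(z)=0$.

We now show that $\xi_{k(s),j}(z)=0$ for all inner $s$ and all $j$. Since the tree has no infinite branch, we may argue by induction and assume this for all inner successors of $s$. The equations $\zeta_{sj}(z)=0$ then say that $\xi_{k(s),j}(z)$ does not depend on $j$. By (b), it is $0$. Now (c) gives $z=0$, which proves the claim.

*Step 3: the norm.* By Lemma 2.2 there is a continuous norm $\nu$ with

$$\sum_{s\ne\emptyset}\nu(b_s)\|h_s\|_\infty<\infty,\qquad\sum_{s\text{ leaf}}\nu(b_s)\|h_s\|_{C^2}<\infty.\tag{3}$$

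Let $\xi\in Z^*$ with $|\xi|\le\nu$. Substituting $x_{k(s),j}=b_{sj}-b_s$ in (2), we get

$$\xi(g(t))=\sum_{s\text{ inner}}\Big(\sum_jh_{sj}(t)\xi(b_{sj})-h_s(t)\xi(b_s)\Big)=\sum_{s\text{ leaf}}h_s(t)\xi(b_s),$$

where $h_\emptyset=h$. The cancellation is justified by $b_\emptyset=0$ and the first inequality in (3). The second inequality now gives $[g]_\nu<\infty$, and Lemma 2.1(ii) yields (iii). ∎

A function $h:I\to\mathbb R$ is *piecewise continuous* if $I$ is a countable union of closed sets such that the restriction of $h$ to each of them is continuous.

**Theorem 5.2.** *Let $Z$ be an infinite-dimensional separable Banach space.*

(i) *Every piecewise continuous function is a component of a curve that is admissible for some ordering cone in $Z$.*

(ii) *If $Z$ is not reflexive, the same holds for every lower semicontinuous function $h:I\to\mathbb R$.*

(iii) *$\mathcal H(Z)$ is the set of piecewise continuous functions if and only if $Z$ is reflexive.*

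*Proof.* Suppose that $(b_j)$ is a basic sequence, that $\ell\in Z^*$ satisfies $\ell(b_j)=1$ for all $j$, and that $h_j$ are polynomials for which $g=\sum h_jb_j$ converges pointwise. A basic sequence satisfies the hypothesis of Lemma 2.2, so $[g]_\nu<\infty$ for some continuous norm $\nu$. By Lemma 2.1(ii), $\sum h_j$ is a component of an admissible curve. We use this with $h_j=\sigma_j-\sigma_{j-1}$, where $\sigma_0=0$ and $\sigma_j\to h$ pointwise.

(i) Let $T_1\subset T_2\subset\cdots$ be closed sets covering $I$ such that each $h|_{T_j}$ is continuous. Choose polynomials with $|\sigma_j-h|\le4^{-j}$ on $T_j$. Take a normalized basic sequence $(v_j)$, and extend its coefficient functionals to a bounded sequence $(v_j^*)\subset Z^*$. Put $b_j=2^jv_j$ and $\ell=\sum2^{-j}v_j^*$. The series $g(t)$ converges because $h_j(t)=O(4^{-j})$ for each $t$.

(ii) By results of Singer and Pełczyński [12, 14], a non-reflexive Banach space contains a bounded basic sequence $(b_j)$ on which some $\ell\in Z^*$ is identically $1$. The function $h$ is the limit of an increasing sequence of polynomials $\sigma_1\le\sigma_2\le\cdots$. Then $\sum|h_j(t)|<\infty$, so $g(t)$ converges.

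(iii) Let $Z$ be reflexive and let $f:I\to Z$ be $\pm C$-continuous. Closed balls are weakly compact. Hence they are closed for the coarser Hausdorff topology of pointwise convergence on $\Xi$, and on them this topology is the weak topology. So the sets $\{t:\|f(t)\|\le n\}$ are closed, and $f$ is weakly continuous on each. Together with (i), this proves one implication.

Conversely, a left-continuous increasing function with a dense set of jumps is lower semicontinuous. By Baire's theorem it is not piecewise continuous. Now apply (ii). ∎

For the remaining spaces we use the interpolation lemma of Davis, Figiel, Johnson and Pełczyński [4, Lemma 1]. It states that for each bounded absolutely convex subset $W$ of a Banach space $X$ there is a Banach space $Y$, with a continuous inclusion $J:Y\to X$, such that

$$W\subset B_Y\subset2^nW+2^{-n}B_X\quad(n\ge1),\qquad(J^{**})^{-1}(X)=Y.\tag{4}$$

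Here $B_X$ and $B_Y$ are the closed unit balls.

**Theorem 5.3.** (i) *In a separable quasi-reflexive Banach space $Z$, every ordering cone is tame, and every function in $\mathcal H(Z)$ is of the first Baire class.*

(ii) *Every function $h:I\to\mathbb R$ of the first Baire class is a component of an admissible curve in some separable quasi-reflexive Banach space.*

*Proof.* (i) The annihilator $N$ of $\Xi$ in $Z^{**}$ meets $Z$ only in $0$, so it is finite-dimensional. Hence the projection $P:Z\oplus N\to Z$ is bounded. Let $z\in Z$ be the $\nu_C$-limit of a sequence in the unit ball, and let $w\in Z^{**}$ be a weak* cluster point of that sequence. Then $w-z\in N$, so $\|z\|=\|Pw\|\le\|P\|$. Thus $C$ is tame. The second assertion follows from Theorem 3.1 and [8, Theorem 24.10].

(ii) Choose linearly independent polynomials $\sigma_j\to h$ pointwise. The compact sets $T_m=\{t:\sup_j|\sigma_j(t)|\le m\}$ cover $I$. Let $X$ be the $c_0$-sum of the spaces $C(T_m)$, and put $a_j=(m^{-2}\sigma_j|_{T_m})_m\in X$. By dominated convergence, $(a_j)$ converges weak* to some $a\in X^{**}$.

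Let $W$ be the absolutely convex hull of the $a_j$. Consider the operator $R$ from $X^*$ to the space $c$ of convergent sequences given by $R\mu=(\mu(a_j))_j$. The weak* compact set $R^*(B_{c^*})$ contains $W$ and lies in the norm-closed subspace $X+\mathbb Ra$. By (4), $J^{**}(Y^{**})\subset X+\mathbb Ra$, and hence $\dim Y^{**}/Y\le1$.

Let $Y_0$ be the closed span of the $a_j$ in $Y$. Then $Z=Y_0^*$ is infinite-dimensional and quasi-reflexive. It is separable because $Y_0^{**}$ is. Point evaluations on $X$ give elements $g(t)\in Z$ with $g(t)(a_j)=\sigma_j(t)$. If $\ell\in Z^*=Y_0^{**}$ is a weak* cluster point of the bounded sequence $(a_j)$, then $\ell\circ g=h$.

Put $\nu(z)=\sum\epsilon_j|z(a_j)|$, where $\epsilon_j=2^{-j}/(1+\|\sigma_j\|_{C^2})$. Every functional dominated by this norm has the form $z\mapsto\sum c_j\epsilon_jz(a_j)$ with $|c_j|\le1$. So $[g]_\nu\le1$, and Lemma 2.1(ii) applies. ∎

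**Remark 3.** We do not determine $\mathcal H(Z)$ exactly for an individual non-reflexive quasi-reflexive space. Theorems 5.2 and 5.3 give only a lower and an upper bound.

## 6. Generic Continuity for All Cones

Sections 3 and 5 together give the following characterization.

**Theorem 6.1.** *Let $Z$ be a separable Fréchet space that has an ordering cone. The following conditions are equivalent:*

(i) *$Z$ is a quasi-reflexive Banach space;*

(ii) *every ordering cone in $Z$ is tame;*

(iii) *for every ordering cone $C$, each $\pm C$-continuous mapping from a Baire space to $Z$ is continuous at every point of a dense $G_\delta$ set;*

(iv) *for every ordering cone, each admissible curve has a point of continuity.*

*Proof.* By Theorem 5.3, (i) implies (ii). By Theorem 3.1, (ii) implies (iii), and (iii) clearly implies (iv). If (i) fails, apply Theorem 5.1 to the indicator of the rationals. The resulting admissible curve is nowhere continuous. ∎

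**Example 3.** Local convexity is needed for the implication from (iii) to (i). Let $Z$ be the space of real sequences with $\rho(z)=\sum|z_n|^{1/n}<\infty$. It is a separable complete metric linear space, and the supremum norm is continuous on it.

Let $\nu$ be any continuous norm, and choose $\delta>0$ with $\nu\le1$ on $\{\rho\le\delta\}$. The unit vectors satisfy $\nu(e_n)\le\delta^{-n}$. For $r\le\delta/2$, the set $V=\{\rho\le r\}$ is compact for coordinatewise convergence, and $\sum z_ne_n$ converges in $\nu$ uniformly on $V$. So $V$ is $\nu$-compact. Hence every ordering cone is tame, and the proof of Theorem 3.1 gives (iii). But $Z$ is not normable, since otherwise it would have a compact neighborhood of $0$.

## 7. Applications

We take $\Gamma=X=I$ and $A(\lambda)=I$ in PVEP. The hypotheses of [9, Theorem 6.3] on $f:I^3\to Z$ then become:

(H1) $f$ is $\pm C$-continuous and $f(p,x,x)\notin-\operatorname{int}C$;

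(H2) $f(p,x,\cdot)$ is $C$-quasiconvex, that is, $\{y:f(p,x,y)\in z-C\}$ is convex for each $z\in Z$;

(H3) $f(p,\cdot,y)$ is strictly $(-C)$-properly quasiconvex, that is, if $x_1<x<x_2$, then $f(p,x,y)\in f(p,x_i,y)+\operatorname{int}C$ for $i=1$ or $i=2$.

**Theorem 7.1.** *Let $Z$ be a separable Fréchet space with an ordering cone $C$. A nowhere continuous mapping $f:I^3\to Z$ satisfying* (H1)–(H3) *exists if and only if $C$ is wild. Such a mapping exists for some ordering cone if and only if $Z$ is not a quasi-reflexive Banach space.*

*Proof.* Theorem 3.1 excludes tame cones. If $C$ is wild, Theorem 3.2 gives an admissible curve $F$ with $D(F)=I$. Put

$$f(p,x,y)=F(y)-F(x)+pe.\tag{5}$$

The three conditions of Definition 2.1 give (H1), (H2) and (H3), respectively. At every point, $f$ is discontinuous in $x$ alone. The last assertion follows from Theorem 6.1. ∎

Adding a criterion $\ell\in Z^*$ to an equilibrium problem replaces $C$ by $C\cap\{\ell\ge0\}$. For continuous data the solution set remains closed. Under (H1)–(H3) it can become any Borel set containing the original solution.

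**Theorem 7.2.** *Let $Z$ be a separable Fréchet space that has an ordering cone and is not a quasi-reflexive Banach space. Let $S\subset I$ be a Borel set with $0\in S$. There are an ordering cone $C$, a mapping $f$ satisfying* (H1)–(H3) *for $C$, and $\ell\in Z^*$ such that, at $p=0$:*

(i) *the solution set of PVEP for $C$ is $\{0\}$;*

(ii) *$C'=C\cap\{\ell\ge0\}$ is an ordering cone, and the solution set of PVEP for $C'$ is $S$.*

*Proof.* Apply Theorem 5.1(iii) to the indicator $h$ of $I\setminus S$, and define $f$ by (5). We have $f(0,x,y)\in-\operatorname{int}C$ exactly when $y<x$, which gives (i).

Since $\ell\ne0$ vanishes at an interior point of $C$, the set $\operatorname{int}C'=\operatorname{int}C\cap\{\ell>0\}$ is nonempty. A point $x$ fails to be a solution for $C'$ exactly when $h(y)<h(x)$ for some $y<x$. As $h(0)=0$, this happens exactly when $x\notin S$. ∎
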